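**Research Note**

Claude

*Autonomous unpublished manuscript*

# Clausal theories with unbounded terms and built-in arithmetic are PAC-learnable

## Abstract

De Raedt and Džeroski showed that clausal theories are PAC-learnable from interpretations when every clause has at most $k$ literals of size at most $j$. We show that the size bound can be replaced by a bound $v$ on the number of variables. Atoms may then have any arity and contain arbitrarily large terms, built with functors, list concatenation and rational arithmetic. Each clause may also carry an arbitrary Boolean combination of equations and inequalities. For fixed $k$ and $v$, such theories are learnable in polynomial time, under all distributions, from models and unlabelled interpretations. Without either bound the problem is at least as hard as learning CNF. We also prove that numerical theories are learnable from infinite models, presented as constraint databases, with no finite approximation of those models.

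## 1. Introduction

In the nonmonotonic setting of inductive logic programming, now usually called learning from interpretations, an example is a set of facts and the learner looks for clauses that hold in the examples. The basic theorem of this setting is due to De Raedt and Džeroski [12]: $jk$-clausal theories are PAC-learnable in polynomial time. Their paper also identified the difficulty posed by theories with infinite models, which it treated by finite approximation, and expressed the hope that the setting would yield stronger results.

The algorithm of [12] lists all admissible clauses. This is possible because the bound $j$ leaves only polynomially many atoms. The same bound excludes much of what logic programs are written with. A clause cannot mention a long string or an arbitrary numerical coefficient. Every call to *append*, *plus* or *times* counts against $k$, and the infinite graphs of these relations must be truncated and stored in the examples. Once terms are unrestricted, there are exponentially many candidates for a single atom. An example reveals neither the relevant substitution nor the facts that the atoms should match. Moreover, when a clause is violated, the instances of its head are absent from the example.

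We prove that learning nevertheless remains tractable. Our main result concerns clauses with at most $k$ relational atoms and $v$ variables. It places no bound on arities, on the size of terms, on the degree of polynomials, on the number of built-in literals, or on the number of clauses. Recursion and disjunctive heads are allowed. The learner needs models and unlabelled interpretations, and it returns a clausal theory with the same $k$ and $v$. A second result shows that numerical theories can be learned directly from infinite models.

The algorithm maps substitutions to points in a space of fixed dimension and partitions twice, using only sampled points. The first partition aligns substitutions with facts, which lets us reconstruct the unknown atoms piece by piece. The second divides the substitutions into cells. On most cells, every unknown atom either coincides with one reconstructed atom or can be treated as false. This leaves polynomially many clauses to consider.

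Section 2 defines the language and Section 3 the learning model. Section 4 constructs the partitions. Section 5 contains the main theorem and its limits, Section 6 treats infinite models, and Section 7 reviews earlier work and concludes.

## 2. Clausal theories with built-in operations

Let $P$ and $F$ be disjoint finite sets of predicate and functor symbols, each symbol having a fixed arity. An *item* is a rational number, a constant, or an expression $f(u_1,\dots,u_r)$ whose arguments are lists. A *list* is a finite sequence of items, and an item is identified with the list containing only that item. Thus ground Herbrand terms are items and strings are lists. A *fact* is an expression $p(u_1,\dots,u_r)$ with $p\in P$ and lists $u_i$. Until Section 6, an *example* is a finite set of facts.

Lists and facts are written as strings of *tokens*. A token is a number or a symbol, where brackets and commas count as symbols. The items of a list are juxtaposed, and commas only separate arguments. The *length* $|u|$ is the number of tokens of $u$. The *size* of any expression is the length of its written form with numbers in binary.

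Each variable of a clause has one of the sorts *number*, *item* or *list*.

- *Numeric terms* are built from number variables, rational constants and lengths $|X|$ of variables by $+$, $-$ and $\times$.
- *Terms* are built from variables, numeric terms and the empty list by functors and concatenation, written $\frown$.
- An *atom* is an expression $p(t_1,\dots,t_r)$ with $p\in P$ and terms $t_i$.
- A *comparison* is an equation $t=t'$ between terms or an inequality $t<t'$ between numeric terms. A *constraint* is a Boolean combination of comparisons.

A *clause* has the form
$$H_1,\dots,H_r\leftarrow B_1,\dots,B_q,\ \gamma,$$
where the $H_i$ and $B_i$ are atoms and $\gamma$ is a constraint. For a ground substitution $\theta$ respecting sorts, $A\theta$ denotes the fact obtained from the atom $A$ by substituting and evaluating.

The *parts* of an example $M$ are the empty list and all runs of consecutive items occurring in $M$, at any depth. A substitution $\theta$ that respects sorts and maps variables to parts of $M$ *falsifies* the clause if $\gamma\theta$ is true, every $B_i\theta$ is in $M$, and no $H_i\theta$ is in $M$. If there is no such $\theta$, the clause is true in $M$. We call $M$ a model of a theory $W$, written $M\models W$, if all clauses of $W$ are true in it.

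Suppose that every variable occurs in a body atom outside the scope of arithmetic and length operators. Then only parts of $M$ can make the body true, so our definition agrees with classical truth.

**Definition 1.** The class $kv$-CT consists of all finite sets of clauses with at most $k$ atoms and at most $v$ variables each.

**Example 2.** With $A$ of sort item, the recursive clause of quicksort is
$$\mathit{sort}(A\frown B,\ E\frown A\frown G)\leftarrow \mathit{partition}(A,B,C,D),\ \mathit{sort}(C,E),\ \mathit{sort}(D,G).$$
No facts about *append* are needed. A law of motion may have the form
$$\mathit{state}(T+1,\ f(X,Y),\ g(X,Y))\leftarrow \mathit{state}(T,X,Y),\ \gamma(X,Y).$$
Here $k=2$ and $v=3$, whatever the polynomials $f,g$ and the constraint $\gamma$ may be.

Every $jk$-clausal theory of [12] is a $kv$-clausal theory with $v=jk$, item variables and no built-in operations.

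## 3. PAC-learning

Throughout, $k$ and $v$ are constants. The learner receives $\varepsilon,\delta\in(0,1]$ and a number $n$ that bounds $|P|+|F|$, the size of the target theory $W$, and the size of every example. All distributions below therefore have finite support.

There are two oracles. MODEL draws from an arbitrary distribution $D^+$ on models of $W$, as in [12]. SAMPLE draws from an arbitrary distribution $D^0$ on examples and gives no label. The two distributions need not be related. This is a version of learning from positive and unlabelled data [11].

**Definition 3.** A class is *PAC-learnable from models and unlabelled examples* if some algorithm, running in time polynomial in $n$, $1/\varepsilon$ and $1/\delta$, returns a polynomial-time testable hypothesis $T$ such that, with probability at least $1-\delta$,
$$D^+\{M: M\not\models T\}\le\varepsilon\qquad\text{and}\qquad D^0\{M: M\models T,\ M\not\models W\}\le\varepsilon. \tag{1}$$

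This implies ordinary PAC-learnability, with the same hypotheses. Given labelled examples, simulate SAMPLE by dropping the label and MODEL by waiting for a positive example. The resulting error is at most $2\varepsilon$. If a preliminary sample shows that positive examples have probability $O(\varepsilon)$, return the empty clause instead.

Both of our algorithms end with the weighted covering procedure of Fig. 1 (cf. [16]). It applies to any finite set $T_0$ of properties of examples, such as clauses. For $C\in T_0$, let $p(C)$ and $u(C)$ count the members of $S^+$ and of the current $U$, respectively, in which $C$ is false. From now on, $D=(D^++D^0)/2$.

> **Select**$(T_0,\varepsilon,\delta)$
>
> 1. $s:=\lceil (2/\varepsilon^2)(|T_0|+\ln(4/\delta))\rceil$ and $T:=\emptyset$
> 2. Draw a multiset $S^+$ of $s$ examples from MODEL and a multiset $U$ of $s$ examples from SAMPLE
> 3. While some $C\in T_0$ has $u(C)>0$ and $p(C)\le\varepsilon u(C)/2$, add $C$ to $T$ and delete from $U$ the examples in which $C$ is false
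> 4. Return $T$

*Fig. 1. Selecting a theory from a set of candidates.*

**Lemma 4.** *Let $T_0$ be produced by a randomized procedure, and let $L\ge1$. Suppose that each outcome determines a set $T^\ast\subseteq T_0$ and a set of bad examples such that:*

- *(i) an example that is not bad is a model of $W$ if and only if it is a model of $T^\ast$;*
- *(ii) in every example, at most $L$ members of $T^\ast$ are false;*
- *(iii) the expected $D$-measure of the bad examples is at most $\varepsilon^2\delta/(16L)$.*

*Then the output of Select satisfies* (1) *with probability at least $1-\delta$.*

**Proof.** Each example is deleted from $U$ at most once. Hence $\sum_{C\in T}p(C)\le\varepsilon s/2$, and $T$ rejects at most a fraction $\varepsilon/2$ of $S^+$.

Let $b^+$ and $b^0$ count the bad examples in the two samples. By (i) and (ii), $\sum_{C\in T^\ast}p(C)\le Lb^+$. On termination, $u(C)\le 2p(C)/\varepsilon$ for every $C\in T_0$. By (i), the number of non-models of $W$ left in $U$ is therefore at most
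$$b^0+\sum_{C\in T^\ast}u(C)\le \frac{2L}{\varepsilon}(b^0+b^+).$$
By (iii), this number divided by $s$ has expectation at most $\varepsilon\delta/4$. By Markov's inequality it exceeds $\varepsilon/2$ with probability at most $\delta/2$. Otherwise both events in (1) have empirical frequency at most $\varepsilon/2$.

By Hoeffding's inequality, the probability that for some subset of $T_0$ one of the two true probabilities exceeds its empirical frequency by more than $\varepsilon/2$ is at most $2\cdot2^{|T_0|}\exp(-s\varepsilon^2/2)\le\delta/2$. □

Condition (iii) does not involve $|T_0|$ or $|T^\ast|$. This matters because both will grow as bad examples are made rarer.

## 4. Partitions obtained by random interpolation

A polynomial *crosses* a set if its sign, taken in $\{-,0,+\}$, is not constant there. We need a partition in which any given polynomial crosses cells of small total probability. We adapt the polynomial partitions of Guth and Katz [14]. Random interpolation, and projection to handle points on the partitioning surface, are used as in Agarwal, Matoušek and Sharir [1]; see also [19]. Those papers concern ranges of constant degree in the real RAM model. We need polynomial dependence on the degree in the bit model, so we give a proof.

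Write $Z(f)$ for the real zero set of $f$. We use four known facts, with the dimension $d$ fixed.

- **(F1)** [4] If $f\ne0$ has degree at most $N$ and $g$ has degree at most $e$, where $e\ge2N$, then $Z(f)\setminus Z(g)\subseteq\mathbb R^d$ has $O(Ne^{d-1})$ connected components.
- **(F2)** [9], [5, Chapter 5] Let $f,g$ be real polynomials in $(x,y)\in\mathbb R^{d-1}\times\mathbb R$ of degree at most $e$, the leading coefficient of $g$ in $y$ being a nonzero constant. There is a set $\mathrm{Proj}(f,g)$ of at most $c_0e^3$ polynomials in $x$, of degree at most $2e^2$, with the following property, where $c_0$ is a constant. If none of them crosses a connected semialgebraic set $S$, then $Z(g)\cap(S\times\mathbb R)$ consists of the graphs of continuous functions $\xi_1<\dots<\xi_l$ on $S$, and $f$ crosses none of these graphs.
- **(F3)** [9], [5, Chapter 11] From finitely many rational polynomials one can compute a cylindrical decomposition of $\mathbb R^d$ into connected cells, none of which they cross. The number of cells is polynomial in their number and degree. Computing the decomposition, and locating a rational point in it, take time polynomial in these quantities and the bit sizes.
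- **(F4)** [9], [5, Chapter 14] A prenex first-order formula over the reals with at most $d$ variables in all, involving $s$ polynomials of degree at most $e$, is equivalent to a quantifier-free formula with $(se)^{O(1)}$ polynomials of degree $(se)^{O(1)}$.

Order monomials by degree and then lexicographically. The *interpolant* of a finite set of points is the monic polynomial with least leading monomial that vanishes on them. It is unique and can be found by linear algebra. The interpolant of $\rho^d$ points has degree at most $d\rho$, since more than $\rho^d$ monomials have all exponents at most $\rho$.

**Lemma 5.** *Let $g$ be the interpolant of $r$ independent points drawn from $\mu$, and let $\mu(S)\ge1/r$. With probability at least $1/3$, both $S\cap\{g>0\}$ and $S\cap\{g<0\}$ have measure at most $\frac78\mu(S)$.*

**Proof.** With probability at least $0.63$, one of the points lies in $S$. Condition on the index of the first such point $b$ and on all the other points. Then $b$ has distribution $\mu(\cdot\mid S)$.

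Among the nonzero polynomials vanishing on the other points, choose $h_1,h_2$ with the two least possible leading monomials. Some nonzero linear combination of $h_1,h_2$ vanishes at $b$. By minimality, $g$ is such a combination. Put $\psi=(h_1,h_2)$, and let $\nu$ be the distribution of $\psi(b)$ in the plane. The sets $\{g>0\}$ and $\{g<0\}$ are the preimages under $\psi$ of the two open sides of a line through $0$ and $\psi(b)$.

Call an open half-plane with $0$ on its boundary *heavy* if its $\nu$-measure exceeds $7/8$. If none is heavy, the conclusion holds. Otherwise fix a heavy half-plane $H$ and order its points by angle. Suppose that $\psi(b)\in H$ and that the line through $0$ and $\psi(b)$ has a heavy side. Then either the points of $H$ with angle at most that of $\psi(b)$, or those with angle at least that of $\psi(b)$, have measure less than $1/8$. Each alternative has probability at most $1/8$, as does $\psi(b)\notin H$. The overall success probability is thus at least $0.63\cdot\frac58>\frac13$. □

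**Theorem 6.** *Fix $d$. There is an algorithm* Partition$(\mu,N,\eta)$ *that samples from a finitely supported distribution $\mu$ on $\mathbb Q^d$ and divides $\mathbb R^d$ into polynomially many cells in $N/\eta$. For every real polynomial $f$ of degree at most $N$, the expected $\mu$-measure of the union of the cells crossed by $f$ is at most $\eta$. Construction and point location take time polynomial in $N/\eta$ and the bit size of the points.*

**Proof.** A *region* of a finite set $\mathcal G$ of polynomials is a maximal connected set crossed by no member of $\mathcal G$. By induction on $d$, we construct $\mathcal G$ whose regions satisfy the required bound. Applying (F3) to $\mathcal G$ then proves the theorem, because every cell lies in a region. For $d=0$ take $\mathcal G=\emptyset$. Now let $d\ge1$. We may assume $f\neq0$.

(1) *A polynomial with light complementary components.* For a sufficiently large constant $c$, put
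$$\rho=\lceil c(N/\eta)^2\rceil,\qquad r=\rho^d,\qquad R=\lceil24\ln(4r^2/\eta)\rceil,\qquad e=d\rho R.$$
Let $g_1,\dots,g_R$ be the interpolants of $R$ independent samples of $r$ points. Their product $g$ has degree at most $e$.

Consider the sets obtained by prescribing a nonzero sign for each of $g_1,\dots,g_i$. Let $\Phi_i$ be the sum of $\mu(S)^2$ over those sets $S$ with $\mu(S)\ge1/r$, so that $\Phi_0=1$. Splitting a set never increases its contribution. A split as in Lemma 5 multiplies the contribution by at most $7/8$. Hence $\mathbb E\Phi_{i+1}\le\frac{23}{24}\mathbb E\Phi_i$. A nonzero $\Phi_R$ is at least $r^{-2}$, so
$$\Pr[\Phi_R\ne0]\le r^2(23/24)^R\le\eta/4.$$
When $\Phi_R=0$, every connected component of $\mathbb R^d\setminus Z(g)$ has measure less than $1/r$.

(2) *Points outside $Z(g)$.* A component crossed by $f$ contains a zero of $f$, and hence a whole component of $Z(f)\setminus Z(g)$. When $\Phi_R=0$, (F1) bounds the total measure of such components by
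$$O(Ne^{d-1}/r)=O(NR^{d-1}/\rho)=O(N/\sqrt\rho).$$
This is at most $\eta/4$ for large $c$. We shall put $g$ into $\mathcal G$. The crossed regions outside $Z(g)$ then have expected measure at most $\eta/2$.

(3) *Points on $Z(g)$.* Choose $a\in\{0,\dots,e\}^{d-1}$ such that the top homogeneous part of $g$ is nonzero at $(a,1)$. Put $\pi(x)=(x_i-a_ix_d)_{i<d}$. In the coordinates $(\pi(x),x_d)$, the leading coefficient of $g$ in $x_d$ is a nonzero constant. Apply the induction hypothesis to the image of $\mu$ under $\pi$, with degree $2e^2$ and error $\eta/(2c_0e^3)$, using fresh samples. If $\mathcal G'$ is the result, set
$$\mathcal G=\{g\}\cup\{h\circ\pi:h\in\mathcal G'\}.$$

Let $S\subseteq Z(g)$ be a region of $\mathcal G$. Its projection lies in a region $S'$ of $\mathcal G'$. If no member of $\mathrm{Proj}(f,g)$ crosses $S'$, then $S$, being connected, lies in one of the graphs of (F2). In that case $f$ does not cross $S$. A union bound over $\mathrm{Proj}(f,g)$, conditional on $g$, shows that the crossed regions inside $Z(g)$ have expected measure at most $\eta/2$.

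(4) *Complexity.* The construction never uses $f$. It has $d$ levels, and the parameters and bit sizes at each level are polynomial in those of the preceding one. □

## 5. Learnability result

Let all clauses use the variables $X_1,\dots,X_v$. An *instance* of an example $M$ is a map $\theta$ from these variables to parts of $M$. A *pair* of $M$ is $(\theta,G)$, where $\theta$ is an instance and $G\in M$. The *shape* of $\theta$ records, for each variable, the length of its value and whether that value is a number, another item, or neither. A shape *suits* a term, atom or clause if instances of that shape respect the sorts of its variables.

An example has at most $(n^2+1)^v$ instances, and there are at most $(3n+3)^v$ shapes. Put
$$L=n(n^2+3n+3)^v,$$
so that both counts are at most $L/n$. In particular, an example has at most $L$ pairs.

We first show that an atom can be recovered from correctly aligned pairs.

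**Lemma 7.** *There are a bound $N\ge n$, polynomial in $n$, and a polynomial-time algorithm* Fit *with the following property. Its input is a nonempty set of pairs $(\theta_i,G_i)$ whose instances have a common shape $\sigma$. It either fails or returns an atom $A'$ of size at most $N$, suited by $\sigma$, with $A'\theta_i=G_i$ for all $i$. It does not fail if there is such an atom of size at most $n$.*

**Proof.** The length of $A\theta$ depends only on $A$ and the shape of $\theta$. So Fit may fail unless all $G_i$ have the same length $\ell$. Give the sort number to the variables that are numbers in $\sigma$, and the sort list to the others. Form an acyclic graph on $0,\dots,\ell$ with the following labelled edges.

- There is an edge from $m$ to $m+1$, labelled by a symbol, if every $G_i$ has that symbol in position $m+1$.
- There is an edge from $m$ to $m+l$, labelled $X$, if $\sigma$ gives $X$ length $l>0$ and every $G_i$ contains $X\theta_i$ starting in position $m+1$.
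- There is an edge from $m$ to $m+1$, labelled $\tau$, if every $G_i$ has a number $q_i$ in position $m+1$ and some polynomial $\tau$ of degree at most $n$ in the number variables satisfies $\tau\theta_i=q_i$ for all $i$.

The last condition is a linear system in at most $\binom{n+v}{v}$ unknowns. We use one basic solution as the label. By Cramer's rule its size is polynomial in $n$, regardless of the number of pairs.

An atom of size at most $n$ that fits the pairs yields a path from $0$ to $\ell$, after its empty variables are deleted and its length expressions evaluated. Conversely, the labels along any such path spell an expression $A'$ of polynomial size with $A'\theta_i=G_i$.

It remains to see that $A'$ is a well-formed atom. In a fact, every functor or number begins an item, and no written item is a proper prefix of another. Hence a substring that spells a nonempty list is a run of consecutive items. So $A'$ arises from $G_1$ by replacing disjoint runs of items by variables, and numbers by numeric terms. □

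Next we translate atoms into polynomials. That word equations become linear once lengths are fixed is a known device; see Saarela [22]. Number the symbols from $1$ to at most $n+3$. Represent a number token $q$ by the two digits $1,q$, and the $i$th symbol by the two digits $2,i$. Put $h=2^{2N^2}$ and $\beta=4h^3$. For a token string $w$ with digits $d_0,d_1,\dots$, define
$$\mathrm{code}(w)=\sum_i d_i\beta^i,\qquad x(\theta)=(\mathrm{code}(X_1\theta),\dots,\mathrm{code}(X_v\theta)).$$

**Lemma 8.** *Consider terms and atoms $A$ of size at most $N$, and instances $\theta$ whose shapes suit them.*

- *(a) The map* code *is injective on the set of all values $A\theta$ and all facts of examples.*
- *(b) For each $A$ and each shape $\sigma$ suiting it, there is a polynomial $f_{A,\sigma}$ of degree at most $N$ with $\mathrm{code}(A\theta)=f_{A,\sigma}(x(\theta))$ for all $\theta$ of shape $\sigma$.*
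- *(c) On instances of shape $\sigma$, the truth of a comparison between $t$ and $t'$ is determined by the sign of $f_{t,\sigma}-f_{t',\sigma}$ at $x(\theta)$.*

**Proof.** (a) The height of a rational is the larger absolute value of its numerator and denominator. A sum, difference or product has height at most twice the product of the heights of its operands. A numeric term has at most $N$ leaves, each evaluating to a number of height at most $2^N$. So all digits have height at most $h$.

Distinct token strings have distinct digit sequences, even after padding with zeros. Their difference gives a nonzero polynomial whose nonzero coefficients have absolute values between $h^{-2}$ and $2h$. By Cauchy's bound its roots have absolute value at most $1+2h^3<\beta$.

(b) The string $A\theta$ is a concatenation of symbols, values of variables, and values of numeric terms. Their positions depend only on $\sigma$, so $\mathrm{code}(A\theta)$ is a fixed linear combination of their codes. These codes are, respectively, constants, coordinates of $x(\theta)$, and expressions $1+\beta\cdot\tau\theta$. Here $\tau\theta$ is a polynomial of degree at most $N$ in the number variables, and a number variable $X_i$ has value $(x_i-1)/\beta$.

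(c) For equations use (a) and (b). For numeric terms the difference of the codes is $\beta(t\theta-t'\theta)$. □

A *random pair*, or *random instance*, is obtained by drawing $M$ from $D$ and choosing one of its pairs, or instances, uniformly. We may assume that examples are nonempty, by adding to all of them one fact with a new predicate symbol. Let $\mu_1$ be the distribution of the point $(x(\theta),\mathrm{code}(G))\in\mathbb Q^{v+1}$ for a random pair. Let $\mu_2$ be that of $x(\theta)\in\mathbb Q^v$ for a random instance.

The learning algorithm is given in Fig. 2. The constraints of its clauses are *cell tests* $\mathrm{cell}_{\sigma,Q}$, which hold of $\theta$ when $\theta$ has shape $\sigma$ and $x(\theta)\in Q$. These tests take polynomial time.

> **Learn-$kv$-Theory**$(n,\varepsilon,\delta)$
>
> 1. $\eta:=\varepsilon^2\delta/(48L^3)$
> 2. $\mathcal P:=$ Partition$(\mu_1,N,\eta)$
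> 3. Draw $s_1=\lceil|\mathcal P|\binom{N+v}{v}/\eta\rceil$ random pairs. Group them by shape and by cell of $\mathcal P$, and apply Fit to each group. Let $\Lambda_\sigma$ be the set of atoms returned for shape $\sigma$, and let $K=\sum_\sigma|\Lambda_\sigma|$
> 4. $\mathcal Q:=$ Partition$(\mu_2,N,\eta/(K+1))$
> 5. Let $T_0$ contain, for every shape $\sigma$ and cell $Q\in\mathcal Q$, all clauses with constraint $\mathrm{cell}_{\sigma,Q}$ and at most $k$ atoms, all taken from $\Lambda_\sigma$
> 6. Return Select$(T_0,\varepsilon,\delta)$

*Fig. 2. Learning $kv$-clausal theories.*

**Theorem 9.** *For all fixed $k$ and $v$, the class $kv$-CT is PAC-learnable from models and unlabelled examples. The hypothesis is a clausal theory with at most $k$ atoms and $v$ variables per clause, whose constraints are cell tests.*

**Proof.**

(1) *The algorithm runs in polynomial time.* The quantities $L$, $N$, $1/\eta$ and the bit sizes of all codes are polynomial. By Theorem 6, so are $|\mathcal P|$, $K\le L|\mathcal P|$ and $|\mathcal Q|$. Hence so is $|T_0|\le L|\mathcal Q|(2K+1)^k$. A clause is tested by trying all instances of the example.

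(2) *Few pairs are missed.* Call a pair $(\theta,G)$ of shape $\sigma$ *missed* if $A\theta=G$ for some atom $A$ of $W$ suited by $\sigma$, but $A'\theta\ne G$ for every $A'\in\Lambda_\sigma$. We show that a fresh random pair is missed with probability at most $2L\eta$, the probability including the choices of the algorithm. There are two exceptional events.

The first is that the cell $Z\in\mathcal P$ of the pair is crossed by a polynomial $y-f_{A,\sigma}(x)$, with $A$ an atom of $W$. There are at most $L$ such polynomials over all shapes, so this event has probability at most $L\eta$.

For the second, let $\varphi(\theta)$ be the vector of all monomials of degree at most $N$ evaluated at $x(\theta)$. The event is that $\varphi(\theta)$ is not in the linear span of the vectors $\varphi(\theta_i)$ of the sampled pairs in the group $(\sigma,Z)$. Condition on $\mathcal P$, and consider the $s_1$ sampled pairs together with the fresh one. Within a group, the vectors lying outside the span of the others are linearly independent, so there are at most $\binom{N+v}{v}$ of them. There are at most $L|\mathcal P|$ groups. By symmetry, the event has probability at most
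$$\frac{L|\mathcal P|\binom{N+v}{v}}{s_1+1}\le L\eta .$$

Suppose that neither event occurs and that $A\theta=G$. The polynomial $y-f_{A,\sigma}(x)$ vanishes at one point of $Z$, and hence throughout $Z$. By Lemma 8, $A\theta_i=G_i$ for every sampled pair in the group. The group is nonempty because $\varphi(\theta)\neq0$. So Fit returns an atom $A'$ for it. The polynomial $f_{A,\sigma}-f_{A',\sigma}$ vanishes at every $x(\theta_i)$ of the group, and by the span condition it vanishes at $x(\theta)$. Thus $A'\theta=G$, and the pair is not missed.

(3) *Few examples are bad.* Call the following polynomials *critical*, for all shapes $\sigma$ that suit the expressions involved:

- $f_{t,\sigma}-f_{t',\sigma}$, for each comparison of $W$ with sides $t,t'$;
- $f_{A,\sigma}-f_{A',\sigma}$, for each atom $A$ of $W$ and each $A'\in\Lambda_\sigma$.

There are at most $L(K+1)$ of them, and they are determined before step 4. Call an instance *unsettled* if its cell in $\mathcal Q$ is crossed by a critical polynomial. By Theorem 6, a random instance is unsettled with probability at most $L\eta$.

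An example is *bad* if it has a missed pair or an unsettled instance. It has at most $L$ pairs and at most $L$ instances. The expected $D$-measure of the bad examples is therefore at most
$$L\cdot2L\eta+L\cdot L\eta=\frac{\varepsilon^2\delta}{16L}.$$

(4) *A subset of $T_0$ agrees with $W$ on all other examples.* Let $C\in W$, let $\sigma$ suit $C$, and let $Q\in\mathcal Q$ be crossed by no critical polynomial. The signs of the critical polynomials on $Q$ determine a single truth value for the constraint of $C$ on all instances satisfying $\mathrm{cell}_{\sigma,Q}$.

Say that $A'\in\Lambda_\sigma$ *represents* an atom $A$ of $C$ if $f_{A,\sigma}=f_{A',\sigma}$ throughout $Q$. If the constraint is true and every body atom has a representative, define $C_{\sigma,Q}\in T_0$ as follows. Replace each atom that has a representative by one of them, delete the remaining head atoms, and replace the constraint by $\mathrm{cell}_{\sigma,Q}$. Let $T^\ast$ consist of all these clauses.

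Let $M$ be an example that is not bad, and let $\theta$ be an instance of $M$ with cell $Q$ and shape $\sigma$ suiting $C$. No critical polynomial crosses $Q$. If $A'$ represents an atom $A$ of $C$, then $A\theta=A'\theta$. If $A$ has no representative, every $f_{A,\sigma}-f_{A',\sigma}$ is nonzero throughout $Q$, so $A\theta\ne A'\theta$ for all $A'\in\Lambda_\sigma$. In that case $A\theta\notin M$, since otherwise $(\theta,A\theta)$ would be a missed pair of $M$.

It follows that $\theta$ falsifies $C$ if and only if $C_{\sigma,Q}$ is defined and $\theta$ falsifies it. Hence $M\models W$ if and only if $M\models T^\ast$.

(5) *Conclusion.* In any example, each instance satisfies just one cell test, and so falsifies at most $n$ members of $T^\ast$. At most $L$ members of $T^\ast$ are therefore false in that example. Together with (3) and (4), this verifies the hypotheses of Lemma 4. □

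**Corollary 10.** *For fixed $k$ and $v$, the class $kv$-CT is polynomial-time PAC-learnable from labelled examples under every distribution, with the hypotheses of Theorem 9.*

The next proposition shows that the theorem cannot be extended in several natural directions. Learning CNF formulae in polynomial time is impossible, with any efficiently testable hypotheses, if local pseudorandom generators of polynomial stretch exist [10].

**Proposition 11.** *The class $kv$-CT is not learnable with one-sided error from polynomially many models alone, even for $k=1$ and $v=0$. Moreover, each of the following changes makes learning at least as hard as PAC-learning CNF:*

- *(a) removing the bound $k$, even for $v=0$;*
- *(b) removing the bound $v$, even for $k=1$;*
- *(c) admitting existential sentences with one variable, one atom and a constraint;*
- *(d) admitting list membership as a comparison, even for $k=v=1$.*

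**Proof.** For the first claim, take the empty target theory and the uniform distribution on the examples $\{p(u)\}$ with $u\in\{0,1\}^m$. A run that does not see $u$ is also a possible run for the target $\leftarrow p(u)$. One-sided error forces its hypothesis to reject $\{p(u)\}$. At least $(1-\varepsilon)2^m$ models are therefore needed.

Part (a) is immediate with nullary predicates. For the others we translate an assignment $b\in\{0,1\}^m$ into an example, and each non-tautological propositional clause $c$ into a sentence with the same truth value. In (c) and (d), propositional literals serve as constants.

For (b), use the example $\{p(b_1,\dots,b_m)\}$ and the clause $\leftarrow p(t_1,\dots,t_m)$. Here $t_i$ is $0$ if $c$ contains $x_i$, is $1$ if $c$ contains $\neg x_i$, and is a new variable otherwise.

For (c), use $\{p(l): l\text{ is true under }b\}$ and $\exists X\,(p(X)\wedge\bigvee_{l\in c}X=l)$.

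For (d), use $\{p(u)\}$, where $u$ lists the literals false under $b$, and the clause $\leftarrow p(X),\bigwedge_{l\in c}\mathit{member}(l,X)$. □

## 6. Learning theories with infinite models

A clause such as $\mathit{nat}(s(X))\leftarrow \mathit{nat}(X)$ has no finite model in which its body is satisfiable. De Raedt and Džeroski therefore introduced *approximate models*, defined by flattening [12, Definition 20]. Unwinding their definition, $I$ is an approximate model of a range-restricted clause $C$ when it satisfies every ground instance $C\theta$ all of whose terms occur, possibly as subterms, in $I$. The bound on term size can be removed in this semantics too.

**Corollary 12.** *Fix $k$, $v$ and $a$. Range-restricted $kv$-clausal theories over Herbrand terms, without constraints and with predicates of arity at most $a$, are PAC-learnable from approximate models and unlabelled examples.*

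**Proof.** Add to each example the fact $\mathit{dom}(u)$ for every subterm $u$ occurring in it. Add to the body of each clause the atom $\mathit{dom}(t)$ for every argument $t$ of a head atom. The terms of a true body occur in the example automatically. Hence the original example is an approximate model of the original clause exactly when the new example is a model of the new clause. Sizes grow polynomially, and the new clauses have at most $k(a+1)$ atoms. Apply Theorem 9. □

For numerical theories we can dispense with approximation. The examples will be infinite interpretations, presented as constraint databases [15].

**Definition 13.** A *semialgebraic interpretation of degree $\Delta$* assigns to each $r$-ary predicate a subset of $\mathbb R^r$, given by a Boolean combination of sign conditions on integer polynomials of degree at most $\Delta$. Its size is the total length of these descriptions. A theory is *numerical* if all its variables are number variables and all its terms are built from them and rational constants by $+$, $-$ and $\times$. In a semialgebraic interpretation its variables range over all of $\mathbb R$.

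**Example 14.** The models of
$$\mathit{safe}(f(X,Y),\ g(X,Y))\leftarrow \mathit{safe}(X,Y),\ \gamma(X,Y)$$
are the sets invariant under a guarded polynomial map. With $\Delta=1$, an example can be any finite union of bounded or unbounded rational polygons. The degree bound concerns only the examples, and does not restrict $f$, $g$ or $\gamma$.

An example now has a continuum of substitutions, and a single one may be responsible for its failure to be a model. The union bound over instances used in Theorem 9 no longer applies. We recover it by treating the cells of the example as its objects.

**Theorem 15.** *Fix $k$, $v$, $a$ and $\Delta$. Numerical $kv$-clausal theories with predicates of arity at most $a$ are PAC-learnable from models and unlabelled examples when the examples are semialgebraic interpretations of degree $\Delta$.*

**Proof.**

(1) *An example consists of polynomially many pieces with boundedly many parameters each.* For each predicate $p$, compute the cylindrical decomposition (F3) for the polynomials describing it in $M$. Every cell lies inside or outside the relation $p$.

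A cylindrical cell is specified one coordinate at a time [9]. The coordinate $z_i$ is unrestricted, or is equal to, above, below or between real roots, with specified indices, of at most two integer polynomials in $z_1,\dots,z_i$. The degrees of these polynomials, and hence the indices, are bounded in terms of $a$ and $\Delta$ alone. Treat their coefficients as parameters. We obtain a constant $b$ and a fixed finite list of first-order formulae $\psi_1(z;w),\psi_2(z;w),\dots$ such that every cell equals $\{z:\psi_i(z;w)\}$, for an index $i$ and a vector $w\in\mathbb Z^b$ computed along with the decomposition.

For each cell, form a *piece* consisting of $p$, the label inside or outside, the index $i$ and the vector $w$. An *instance* of $M$ is now a $k$-tuple of pieces. Its *point* is $(w_1,\dots,w_k)\in\mathbb Q^{kb}$, and its *shape* consists of the remaining data. There are polynomially many shapes, and polynomially many instances per example.

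(2) *Violation is a semialgebraic condition on points.* Let $C\in W$ have constraint $\gamma$ and atoms $p_1(\bar t_1),\dots,p_l(\bar t_l)$, where $l\le k$. A shape *matches* $C$ if, for every $m\le l$, its $m$th piece has predicate $p_m$ and is labelled inside for a body atom and outside for a head atom. For such a shape $\sigma$, with indices $i_1,\dots,i_k$, put
$$\chi_{C,\sigma}(w_1,\dots,w_k)\;=\;\exists X_1\dots\exists X_v\Big(\gamma\wedge\bigwedge_{m\le l}\psi_{i_m}(\bar t_m;w_m)\Big).$$
The cells cover each relation and its complement. Hence $C$ is false in $M$ if and only if some instance of $M$ has a matching shape $\sigma$ and a point satisfying $\chi_{C,\sigma}$.

In prenex form, $\chi_{C,\sigma}$ has a bounded number of variables and involves $O(n)$ polynomials of degree $O(n)$. By (F4), its truth is determined by the signs of polynomially many polynomials of polynomial degree. Call these polynomials *critical*. Choose $L$, polynomial in $n$, bounding their total number, their degrees, and the number of instances of an example. The learner needs only this bound.

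(3) *The algorithm.* Let $\mu$ be the distribution of the point of a random instance. Compute
$$\mathcal Q=\mathrm{Partition}\big(\mu,\ L,\ \varepsilon^2\delta/(16L^3)\big).$$
For each shape $\sigma$ and cell $Q\in\mathcal Q$, let $T_0$ contain the property "the example has no instance of shape $\sigma$ with point in $Q$". Return Select$(T_0,\varepsilon,\delta)$. All of this takes polynomial time.

(4) *Correctness.* Call an example bad if the point of one of its instances lies in a cell crossed by a critical polynomial. By Theorem 6 and two union bounds, the expected $D$-measure of the bad examples is at most $\varepsilon^2\delta/(16L)$.

Let $T^\ast$ contain the property for $(\sigma,Q)$ whenever $\chi_{C,\sigma}$ holds throughout $Q$ for some $C\in W$ matched by $\sigma$. Every $\chi_{C,\sigma}$ is constant on an uncrossed cell. So by (2), $T^\ast$ and $W$ agree on all examples that are not bad. Each instance falsifies only one member of $T_0$, so at most $L$ members of $T^\ast$ are false in any example. Lemma 4 completes the proof. □

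The way in which infinite models are presented matters. If relations on strings are given by finite automata, the case $k=1$, $v=0$ is already as hard as CNF. To see this, encode a propositional clause as in Proposition 11(b) by a word $u\in\{0,1,\ast\}^m$, with $\ast$ in place of each variable, and take the clause $\leftarrow p(u)$. Encode an assignment $b$ by an automaton with $O(m)$ states accepting the words that agree with $b$ at all unstarred positions.

## 7. Related work and conclusions

The closest earlier results are Theorems 9 and 21 of [12]. Our class contains theirs, but their guarantee is stronger on that smaller class: it gives one-sided error from models alone. By Proposition 11 this guarantee cannot survive the removal of $j$. In the normal setting of inductive logic programming, the positive results of Džeroski, Muggleton and Russell [13] and Cohen [8] concern function-free clauses. Page and Frisch [21] admit large terms when learning a single constrained atom. Khardon [18] and Arias and Khardon [3] learn Horn theories with long clauses, the latter with large terms as well, but they use membership and equivalence queries and have no interpreted functions.

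For strings, Miyano, Shinohara and Shinohara [20] bound the number of variable occurrences, whereas we bound only the number of distinct variables. Kearns and Pitt [17] learn one pattern with boundedly many variables, provided that the substitutions follow a product distribution. Unions of such patterns correspond to the case of Theorem 9 with one atom per clause, one fact per example, no heads and no arithmetic.

For numbers, Ben-David, Bshouty and Kushilevitz [6] learn geometric concepts in fixed dimension bounded by surfaces of constant degree. Benedikt and Mansutti [7] study fitting for hypothesis classes defined by logical formulae over infinite structures. Hidden substitutions make our problem a form of multi-instance learning [23]. Step 3 of Fig. 2 addresses a distribution-free relative of the problem of reconstructing polynomials from mixed data [2]. The geometry of Section 4 is adapted from [1, 14, 19]. What we add is its use to reconstruct unknown atoms, the second partition that permits reasoning about the absence of their instances, and the resulting learnability theorems for finite and infinite interpretations.

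Our algorithms establish tractability and are not meant to be run as they stand, since the exponent grows quickly with the dimension. The hypotheses also go beyond the target syntax: those of Theorem 9 use cell tests as constraints, and those of Theorem 15 are conditions on the pieces of an example. We do not know whether this can be avoided, or whether the bound $\Delta$ in Theorem 15 can be removed.

The results do show that efficient learning from interpretations does not require a clause language small enough to list. Bounding the numbers of atoms and variables suffices. Terms, coefficients and built-in conditions can be left unrestricted and inferred from the data.
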